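# Multi-kernel spectral clustering beyond second moments: Cumulant kernels and the sharp threshold for exact recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods are meant to detect nonlinear structure, but the known sharp thresholds for clustering high-dimensional mixtures concern differences between centers. We find the threshold for exact recovery when the clusters are unknown log-concave distributions that differ in cumulants of any fixed order. Take $m$ balanced clusters in $\mathbb R^p$ with $p\le n$. Suppose that their $k$-th cumulant tensors are at distance at least $s_k$, in units set by the larger scale of each pair. For the orders satisfying $p^{k-2}\ll n\ll p^k$, with polylogarithmic margins, the minimax threshold is
$$\sum\nolimits_k \frac{n\,s_k^4}{16\,m\,k!\,p^k}=\log n .$$
Above it, a polynomial-time multi-kernel spectral method recovers every label, with no condition on eigengaps or on the ratios of the cluster scales. Below it, every estimator fails, even for strongly log-concave clusters.

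## 1 Introduction

Kernel spectral clustering is used when clusters may differ in more than their location. Lin, Pan, Zhang and Zhou [16] recently showed that a sum of Gaussian kernels with quantile-based bandwidths exactly recovers a high-dimensional mixture whose clusters have very different scales. Their model allows arbitrary log-concave clusters. However, their population matrix depends on clusters $a$ and $b$ only through
$$\theta_{ab}=|\mu_a-\mu_b|^2+\operatorname{Tr}\Sigma_a+\operatorname{Tr}\Sigma_b. \tag{1.1}$$
It therefore does not distinguish a Gaussian cluster from a uniform distribution on a cube with the same mean and covariance, although the two are almost mutually singular.

This leaves a basic question. Which differences of shape can be used for clustering with $n$ observations in dimension $p$, and how should kernels be combined to use them? We answer it for polynomially related $n$ and $p$, in three steps.

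First, we construct one kernel for each cumulant order and show that their contributions add. The resulting algorithm achieves exact recovery once an explicit quantity exceeds $\log n$ for each pair of clusters. Each pair is measured at its own scale.

Second, we prove a lower bound with the same constant, valid for all estimators. Thus kernel spectral clustering is minimax optimal over a nonparametric class, and the threshold is attained in polynomial time.

Third, we prove the perturbation bounds that the sharp constant requires. These are an operator-norm bound with no logarithmic loss and a row-wise bound with the Gaussian constant. They hold for polynomial kernel matrices of any fixed degree, with dependent and anisotropic coordinates.

### 1.1 Organization

Section 2 states the threshold, and Section 3 describes the algorithm. Appendix A contains the technical lemmas. Appendices B and C prove the upper and lower bounds.

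### 1.2 Related works

For isotropic Gaussian location mixtures, Ndaoud [19] and X. Chen and Yang [8] found the exact recovery threshold. Abbe, Fan and Wang [1] showed that, for two components, a hollowed Gram matrix attains it. Recent refinements treat unequal cluster sizes [7] and anisotropic noise [14]. In these results the signal lies in the centers.

In the kernel literature, Couillet and Benaych-Georges [11] describe the informative eigenvectors for Gaussian mixtures with $p\asymp n$. Vankadara and Ghoshdastidar [22] study near-optimality for Gaussian mixtures. Sufficient conditions for non-Gaussian mixtures appear in [3, 10, 16], and [6] separates log-concave measures by quadratic classifiers. The role of the regimes $n\asymp p^k$ is known for kernel spectra [18], and Yan and Zhang [23] relate sample size to the moments that kernel two-sample tests detect. To our knowledge, no sharp clustering threshold was known for any order $k\ge3$.

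We borrow several ideas. Liu and Li [17] used polynomials with centered derivatives, controlled by the Poincaré inequality, to cluster translates of one distribution. These are the Appell polynomials, which also appear in [4]. Hollowing follows [1, 19], and combining matrices through their squares is familiar from multilayer networks [15]. The lower bound uses a form of planting, as in [2].

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\|\cdot\|_q$ for the $L^q$ norm. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2,\infty}$ are the operator norm, the Frobenius norm and the largest row norm. The map $\operatorname{Sym}$ symmetrizes a tensor, and $\mathcal H$ deletes the diagonal of a matrix. Limits are taken along an arbitrary sequence of models with $n\to\infty$. Put
$$\Lambda=(\log n)^{C_0},$$
where the constant $C_0$ is chosen last.

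**Definition 1.1 (domination).** We write $X\prec Y$ or $X=O_\prec(Y)$ if $\mathbb P\{|X|>(\log n)^CY\}$ decays faster than every power of $n$, for some constant $C$ that does not depend on $C_0$.

By Markov's inequality, $\|X\|_q\le(Cq)^CY$ at $q=\log^2n$ implies $X\prec Y$. For fixed $c>0$ and large $C_0$, the bound $X\prec\Lambda^{-c}Y$ gives $X=o(Y)$ with high probability.

## 2 The exact recovery threshold

Let $\mathcal C_1,\dots,\mathcal C_m$ partition $\{1,\dots,n\}$, with $n_a=|\mathcal C_a|$ and label map $\pi$. As in [16], the observations are independent and
$$x_i=\mu_a+B_az_i,\qquad i\in\mathcal C_a .$$
The $z_i$ are centered and isotropic, with an unknown law that depends on $a$. Set $\Sigma_a=B_aB_a^\top$, $\sigma_a^2=\|\Sigma_a\|>0$ and $\sigma_{ab}=\sigma_a\vee\sigma_b$. Let $\kappa_k^a$ be the $k$-th cumulant tensor of cluster $a$. Fix an integer $K\ge2$ and constants $L\ge1$ and $\beta>0$.

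**Assumption 1 (concentration).** Each $z_i$ satisfies $\operatorname{Var}f(z_i)\le L\,\mathbb E|\nabla f(z_i)|^2$ for all smooth $f$.

This holds for Gaussian vectors and for uniform distributions on spheres and cubes. By the recent proofs of the Kannan–Lovász–Simonovits conjecture [4, 5], it holds with a universal $L$ for every isotropic log-concave law. We use that fact only in Corollary 2.3.

**Assumption 2 (sizes).** We have $n_a\ge\beta n$ and $p\le n^L$. For a known number $d$,
$$\operatorname{Tr}\Sigma_a\le d\sigma_a^2\ \text{ for all }a,\qquad d\le Ln,\qquad d^{K-2}\Lambda\le n .$$

The trace condition always holds with $d=p$. The scales $\sigma_a$ are unrestricted. Define
$$I_{ab}=\sum_{k=1}^K\frac{|\kappa_k^a-\kappa_k^b|^4}{8\,k!\,\sigma_{ab}^{4k}\,\big[d^k(1/n_a+1/n_b)+\Lambda\big]} . \tag{2.1}$$

**Theorem 2.1 (exact recovery).** Let $C_0$ be sufficiently large in terms of $K,L,\beta$, and fix $\varepsilon>0$. Suppose that Assumptions 1 and 2 hold and that $I_{ab}\ge(1+\varepsilon)\log n$ for all $a\ne b$. Then Algorithm 1, which runs in polynomial time, returns $\{\mathcal C_1,\dots,\mathcal C_m\}$ with probability tending to one.

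For the converse, fix $m\ge2$ and a nonempty set of orders $\mathcal O\subset\{2,\dots,K\}$. For $s=(s_k)_{k\in\mathcal O}$, put
$$I(s)=\sum_{k\in\mathcal O}\frac{n\,s_k^4}{16\,m\,k!\,p^k}.$$
Call a model *balanced* if $|n_a-n/m|\le n^{2/3}$ for all $a$. Let $\mathcal M(s)$ be the class of balanced models whose clusters have densities $e^{-V_a}$ on $\mathbb R^p$ with
$$\sup_x\|\nabla^2V_a(x)-\mathrm{Id}\|\le\frac1{\log n},\qquad|\kappa_k^a-\kappa_k^b|\ge s_k\quad(a\ne b,\ k\in\mathcal O).$$

**Theorem 2.2 (impossibility).** Let $C_0$ be sufficiently large in terms of $K$ and $m$, and fix $\varepsilon\in(0,1)$. Suppose that $p\le n$, and that $p^k\ge n\Lambda$ and $s_k^2\le p/\Lambda$ for $k\in\mathcal O$. If $I(s)\le(1-\varepsilon)\log n$, then every estimator satisfies
$$\inf_{\mathcal M(s)}\mathbb P\{\text{exact recovery}\}\to0 .$$

**Corollary 2.3 (sharp threshold).** Suppose that $p\le n$ and $p^{k-2}\Lambda^3\le n\le p^k/\Lambda^3$ for $k\in\mathcal O$. Consider all balanced mixtures of $m$ log-concave laws on $\mathbb R^p$ with $|\kappa_k^a-\kappa_k^b|\ge s_k\sigma_{ab}^k$ for $a\ne b$ and $k\in\mathcal O$. The minimax probability of exact recovery tends to one if $I(s)\ge(1+\varepsilon)\log n$. It tends to zero if $I(s)\le(1-\varepsilon)\log n$.

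*Proof.* Take $d=p$ and $K=\max\mathcal O$. Then $I_{ab}\ge(1-o(1))I(s)$, and Theorem 2.1 gives the first claim. In the second case $s_k^2=o(p/\Lambda)$. Models in $\mathcal M(\cdot)$ have $\sigma_a=1+o(1)$, so Theorem 2.2 applied to $(1+\varepsilon/10)s$ gives the claim. ∎

**Remark 2.1 (the role of each order).** Let $n=p^\alpha$ with $\alpha>1$ not an integer.

- For $k<\alpha$, a polylogarithmic separation suffices.
- For the two orders with $\alpha<k<\alpha+2$, Corollary 2.3 gives the exact threshold.
- For $k>\alpha+2$, Lemma A.3 shows that $s_k^2\lesssim p$ always, while Theorem 2.2 shows that even $s_k^2=p/\Lambda$ is not enough.

**Remark 2.2 (comparison with [16]).** Let $p\ge\Lambda$, and let one cluster be $N(0,\mathrm{Id})$. If the other is uniform on an unknown rotation of $[-\sqrt3,\sqrt3]^p$, then the first three cumulants agree and $|\kappa_4^1-\kappa_4^2|^2=36p/25$. Theorem 2.1 gives exact recovery when $n\ge p^2\Lambda$. If the other cluster is a rotated product of centered exponential laws, then $|\kappa_3^1-\kappa_3^2|^2=4p$, and $n\ge p\Lambda$ suffices. In both cases the quantities (1.1) all equal $2p$.

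**Remark 2.3 (scope).** The lower bound is minimax, so particular families may be easier. We do not claim a sharp constant for orders with $p^k\lesssim n$, or within polylogarithmic factors of the ends of the window. We do not treat $d\gg n$ or a growing number of clusters.

## 3 Multi-kernel spectral clustering with cumulant kernels

Given a reference set $\mathcal R$, define symmetric tensors $\Phi_k$ and kernels $\mathsf K_k$ by
$$\frac{e^{\langle t,x\rangle}}{|\mathcal R|^{-1}\sum_{j\in\mathcal R}e^{\langle t,x_j\rangle}}=\sum_{k\ge0}\frac{\langle t^{\otimes k},\Phi_k(x)\rangle}{k!},\qquad \mathsf K_k(x,y)=\langle\Phi_k(x),\Phi_k(y)\rangle . \tag{3.1}$$
These kernels are closely related to Gaussian kernels. If the reference law is $N(0,\mathrm{Id})$, Mehler's formula identifies $\sum_k\rho^k\mathsf K_k/k!$ with the doubly stochastic normalization of $e^{-|x-y|^2/h}$, where $h=2(1-\rho^2)/\rho$. A single bandwidth thus forces geometric weights on the orders. We normalize each order by its own noise level.

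For an index set $\mathcal S$, let $J$ be the projector orthogonal to the all-ones vector, and put
$$H_k[\mathcal S]=J\,\mathcal H\big([\mathsf K_k(x_i,x_j)]_{i,j\in\mathcal S}\big)\,J .$$
Set $\bar m=\lfloor1/\beta\rfloor$, $r_0=(\log n)^{1/4}$ and $\mathcal O_*=\{k\le K:d^k\ge n\sqrt\Lambda\}$. The constants $C_1,\dots,C_K,C_*,C_0$ are taken sufficiently large, in this order, in terms of $K,L,\beta$.

**Algorithm 1.** Draw $4\bar m$ disjoint random pools of $\lfloor n/\log n\rfloor$ indices each. Run the following recursion twice from the full index set, to at most $\bar m$ levels. Each run has its own $2\bar m$ pools, two per level.

*Step 1 (kernel construction).* Intersect the current set with the two pools of its level. This gives a reference set $\mathcal R$ and a pilot set $\mathcal P$. The remaining indices form $\mathcal T$. Construct (3.1). Let $\hat\sigma^2$ be the norm of the sample covariance of $\mathcal T$. Let $\hat\nu$ be the average of $\frac14\langle x_i-x_j,x_{i'}-x_{j'}\rangle^2$ over distinct indices in $\mathcal T$.

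*Step 2 (screening).* For $k=1,\dots,K$ in turn, let $w$ maximize $w^\top H_k[\mathcal P]w$ over unit vectors with zero sum. Compute the scores $f_i=\sum_{j\in\mathcal P}w_j\mathsf K_k(x_i,x_j)$ for $i\in\mathcal T$, and their range $r$. The test fires in the following cases.

- $k=1$, $r>0$, and some $\bar m$ intervals of total length at most $r/(\log n)^{C_1}$ cover the scores.
- $k\ge2$ and $r\ge(\log n)^{C_k}\sqrt n\,\big[\hat\sigma^{2k}(1+d^{k-1}/n)+(\hat\nu^k/n)^{1/2}\big]$.

When a test fires, cut $\mathcal T$ at the largest gap between scores, recurse on both parts, and skip the remaining steps.

*Step 3 (spectral embedding).* If $\mathcal O_*=\emptyset$ or $\hat\nu<d\hat\sigma^4/(\log n)^{C_*}$, return $\mathcal T$ as one cluster. Otherwise place the normalized kernel matrices side by side:
$$Y=\big[\,H_k[\mathcal T]/(k!\,\hat\nu^k)^{1/2}\,\big]_{k\in\mathcal O_*}.$$
Let $\hat Y$ be a best rank-$\bar m$ approximation of $Y$. Call a row of $\hat Y$ dense if at least $\beta n/2$ rows lie within $2r_0$ of it. Choose a maximal family $(\hat c_a)$ of dense rows at mutual distances greater than $6r_0$. Label each row of $\hat Y$ by the nearest $\hat c_a$.

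*Step 4 (refinement).* Let $\Pi$ project onto the vectors whose blocks are constant on the current classes. Relabel each $i$ by $\arg\min_a|\Pi(Y_i-\hat c_a)|$. Repeat this step $\lceil\log_2n\rceil+1$ times and return the classes.

*Output.* Join two indices if either run puts them in the same cluster, and return the connected components.

The left singular vectors of $Y$ are the eigenvectors of $\sum_kH_k^2/(k!\hat\nu^k)$. No signal-dependent kernel weights are needed, even when different pairs of clusters differ at different orders.

## Appendix A. Technical lemmas

### A.1 Appell tensors

Let $x=\mu+Bz$ satisfy Assumption 1, with covariance $\Sigma$ and moment generating function $M$. Its Appell tensors are defined by
$$e^{\langle t,x\rangle}/M(t)=\sum\nolimits_k\langle t^{\otimes k},\mathsf A_k(x)\rangle/k! .$$
They satisfy $\mathsf A_0=1$, $\mathbb E\mathsf A_k=0$ for $k\ge1$, and $\partial_u\mathsf A_k=k\operatorname{Sym}(u\otimes\mathsf A_{k-1})$. In $\mathsf A_k(x_i)$ we always use the law of $x_i$.

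For vector-valued $f$ and $q\ge2$, the Poincaré inequality implies
$$\big\||f(z)-\mathbb Ef(z)|\big\|_q\lesssim q\,\big\|\|\nabla f(z)\|_F\big\|_q . \tag{A.1}$$
The scalar case is standard [13]. The vector case follows by applying it to $|f-\mathbb Ef|$, whose mean is bounded by the coordinatewise Poincaré inequality.

Say that a centered vector $\xi$ has *proxy* $Q\succeq0$ if $\||U\xi|\|_q\le(Cq)^C\|UQ^{1/2}\|_F$ for all linear maps $U$ and all $q\ge2$. Proxies add under sums of boundedly many vectors. If independent vectors $\xi_j$ have proxy $Q$ and $|w|\le1$, then so does $\sum_jw_j\xi_j$, by the Marcinkiewicz–Zygmund inequality.

**Lemma A.1.** For $k\ge1$, the tensor $\mathsf A_k(x)$ has proxy $\Sigma^{\otimes k}$.

*Proof.* Since $\mathsf A_k(x)=B^{\otimes k}\mathsf A_k(z)$, we may take $x=z$. The gradient of $U\mathsf A_k$ is $kU'\mathsf A_{k-1}$, where $U'$ is a reshaping of $U\operatorname{Sym}$. Thus $\|U'\|_F\le\|U\|_F$. Apply (A.1) and induct on $k$. ∎

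**Lemma A.2 (change of reference).** Let $\Phi_k$ be the Appell tensors of another law, with cumulants $\kappa_k^0$, and put $D_k=\mathbb E\Phi_k(x)$. Then
$$\Phi_k(x)=D_k+\mathsf A_k(x)+\mathsf R_k(x),\qquad\mathsf R_k=\sum_{j=1}^{k-1}\binom kj\operatorname{Sym}(\mathsf A_{k-j}\otimes D_j).$$
The remainder $\mathsf R_k$ has a proxy $Q'$ with
$$\|Q'\|\le\sum_{j=1}^{k-1}|D_j|^2\|\Sigma\|^{k-j},\qquad\|Q'\|_F\le\sum_{j=1}^{k-1}|D_j|^2\|\Sigma\|_F^{k-j}.$$
Moreover, $\kappa_k-\kappa_k^0$ equals $D_k$ plus a fixed linear combination of symmetrized products of two or more $D_j$, $j\geq1$, of total order $k$. The same holds with the two sequences interchanged.

*Proof.* Let $M_0$ be the other generating function. The generating series of $(D_k)$ is $M/M_0$. Expanding $e^{\langle t,x\rangle}/M_0=(e^{\langle t,x\rangle}/M)(M/M_0)$ gives the identity. By Lemma A.1 we can take
$$Q'=\sum_{j=1}^{k-1}\operatorname{Sym}\big(\Sigma^{\otimes(k-j)}\otimes D_jD_j^\top\big)\operatorname{Sym}.$$
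The last assertion follows from $\log(M/M_0)=\log M-\log M_0$. ∎

The next lemma is the source of the factor $k!\,p^k$ in the threshold.

**Lemma A.3 (variance).** Suppose that $\|\Sigma\|\lesssim1$ and $\operatorname{Tr}\Sigma\lesssim d$, where $d\ge1$. For $k,l\ge1$, let $\Gamma_{kl}=\mathbb E\mathsf A_k\mathsf A_l^\top$. Then $\|\Gamma_{kl}\|\lesssim1$, $|\kappa_k|^2\lesssim d$ for $k\ge2$, and
$$\|\Gamma_{kl}-\mathbf 1_{k=l}\,k!\,\Sigma^{\otimes k}\operatorname{Sym}\|_F\lesssim d^{(k+l-1)/4}. \tag{A.2}$$
For deterministic $U$ with $\|U\|\lesssim1$,
$$\langle\mathsf A_k,U\mathsf A_l\rangle-\mathbb E\langle\mathsf A_k,U\mathsf A_l\rangle\prec d^{(k+l-1)/2}. \tag{A.3}$$
If $\tilde\Gamma_{kl}$ and $\tilde\Sigma$ belong to a second such law, then
$$\langle\mathsf A_k(x),\tilde\Gamma_{kl}\mathsf A_l(x)\rangle=\mathbf 1_{k=l}\,k!\,(\operatorname{Tr}\Sigma\tilde\Sigma)^k+O_\prec(d^{(k+l)/2-1/4}). \tag{A.4}$$

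*Proof.* Lemma A.1 bounds $\|\Gamma_{kl}\|$. Expanding $\nabla\log M$ gives $\kappa_k=\mathbb E[(x-\mu)\otimes\mathsf A_{k-1}]$ for $k\ge2$. Hence $|\kappa_k|^2\le\operatorname{Tr}\Sigma\,\|\Gamma_{k-1,k-1}\|\lesssim d$.

The generating function of $(\Gamma_{kl})$ is $M(s+t)/(M(s)M(t))$. So $\Gamma_{kl}$ is a sum of tensor products of cumulants, indexed by the partitions of its $k+l$ slots in which every block meets both sides. A partition with $r$ blocks contributes a tensor of norm $O(d^{r/2})$. Pairings exist only when $k=l$, and they give the main term. All other partitions have $r\le(k+l-1)/2$. This proves (A.2).

The gradient of $\langle\mathsf A_k,U\mathsf A_l\rangle$ has norm $O(|\mathsf A_{k-1}||\mathsf A_l|+|\mathsf A_k||\mathsf A_{l-1}|)$. Lemma A.1 and (A.1) now give (A.3).

The mean of the left side of (A.4) is $\operatorname{Tr}\Gamma_{kl}^\top\tilde\Gamma_{kl}$. Apply (A.2), (A.3) and the cycle expansion
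$$k!\operatorname{Tr}\big[(\Sigma\tilde\Sigma)^{\otimes k}\operatorname{Sym}\big]=(\operatorname{Tr}\Sigma\tilde\Sigma)^k+O(d^{k-1}).\qquad∎$$

### A.2 Bounds for kernel matrices

**Lemma A.4.** Let $(\xi_i,\xi_i')$ be at most $n$ independent pairs of vectors of dimension $n^{O(1)}$, with proxies $Q$ and $Q'$. Let $\Xi,\Xi'$ have these vectors as rows, and put $\Omega=Q^{1/2}Q'^{1/2}$. Then, for deterministic unit $w$,
$$\|\Xi\|^2\prec n\|Q\|+\operatorname{Tr}Q,\qquad\|\mathcal H(\Xi\Xi'^\top)\|\prec n\|\Omega\|+\sqrt n\|\Omega\|_F,\qquad(\mathcal H(\Xi\Xi'^\top)w)_i\prec\|\Omega\|_F .$$

*Proof.* Truncate using $|\xi_i|^2\prec\operatorname{Tr}Q$. The matrix Chernoff inequality [21] then gives the first bound.

For the second, we use the decoupling inequality [12]. For independent $X_i$, an independent copy $(\tilde X_i)$, and Banach-valued $h_{ij}$, it states that
$$\mathbb P\Big\{\Big\|\sum_{i\ne j}h_{ij}(X_i,X_j)\Big\|>t\Big\}\le C\,\mathbb P\Big\{C\Big\|\sum_{i\ne j}h_{ij}(X_i,\tilde X_j)\Big\|>t\Big\}.$$
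Since $\mathcal H$ at most doubles the norm, it suffices to bound $\Xi\Xi'^\top$ for independent $\Xi,\Xi'$. Two applications of the first bound give
$$\|\Xi\Xi'^\top\|^2\prec n\|\Xi'Q^{1/2}\|^2\prec n(n\|\Omega\|^2+\|\Omega\|_F^2).$$
For the third, conditioning gives $\langle\xi_i,\sum_{j\ne i}w_j\xi_j'\rangle\prec|Q^{1/2}\sum_{j\ne i}w_j\xi_j'|\prec\|\Omega\|_F$. ∎

**Proposition A.5 (sharp perturbation bounds).** Consider boundedly many clusters, each of size $\asymp n$, with $\|\Sigma_a\|\le1$ and $\operatorname{Tr}\Sigma_a\le d$. Suppose that $\operatorname{Tr}\Sigma_a\Sigma_b=(1+o(1))\nu$ for all $a,b$, where $d\prec\nu$. Put
$$W=[W_k]_{k\in\mathcal O_*},\qquad W_k=\mathcal H\big([\langle\mathsf A_k(x_i),\mathsf A_k(x_j)\rangle]\big)/(k!\nu^k)^{1/2}.$$
Let $\Pi_*$ project onto the vectors whose blocks are constant on the clusters. For each fixed $\varepsilon>0$, with probability $1-o(1)$,
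$$\|W\|\lesssim\sqrt n,\qquad\|W\Pi_*\|_{2,\infty}^2\le(2+\varepsilon)\log n .$$

*Proof.* We may assume that $\mathcal O_*\ne\emptyset$, so $d\ge n^{1/K}$.

*Control of the rows.* Fix a unit vector $\theta=(\theta_k)$ in the range of $\Pi_*$. Its entries are $O(n^{-1/2})$. Given $x_i$, the variable $\langle W_i,\theta\rangle$ is a sum of the independent centered terms $\sum_k\theta_k(j)W_k(i,j)$. By Lemma A.1, each term is $O_\prec(n^{-1/2})$. By (A.4), their total conditional variance is at most $1+o(1)$, outside an event of superpolynomially small probability. Truncation and Bernstein's inequality give
$$\mathbb P\big\{\langle W_i,\theta\rangle^2>(2+\varepsilon/2)\log n\big\}\le n^{-1-\varepsilon/5}.$$
The range of $\Pi_*$ has bounded dimension. A union bound over $i$ and a net of bounded size proves the row bound.

*Control of the norm.* By decoupling, it suffices to treat the matrix with rows
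$$X_i=\nu^{-k/2}\big(\langle\mathsf A_k(x_i),\mathsf A_k(y_j)\rangle\big)_j,\qquad i\in\mathcal C_a,$$
where $(y_j)$ is an independent copy of the sample. Consider the Gram matrix $G=[\langle\mathsf A_k(y_j),\Sigma_a^{\otimes k}\mathsf A_k(y_l)\rangle]$. Its diagonal entries are $O(\nu^k)$ by Lemma A.1 and (A.3). By Lemma A.4,
$$\|\mathcal H(G)\|\prec n+\sqrt{nd^k}\lesssim\Lambda^{-1/4}d^k .$$
So $\|G\|\lesssim\nu^k$ with high probability. Given such $(y_j)$, the rows are i.i.d. and centered, and Lemma A.1 gives $\|\langle X_i,u\rangle\|_8\lesssim1$ for unit $u$. Also, (A.4) and Bernstein's inequality, conditional on $x_i$, give $\max_i|X_i|^2\lesssim n$ with high probability.

We now use a consequence of Tikhomirov's theorem [20, Theorem 1]. For $2N$ i.i.d. centered isotropic vectors $X_i$ in $\mathbb R^N$ whose marginals have bounded eighth moments,
$$\Big\|\sum\nolimits_iX_iX_i^\top\Big\|\lesssim N+\max\nolimits_i|X_i|^2$$
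with probability at least $1-1/N$. To apply it, divide our rows by a constant, add independent Gaussian vectors to make them isotropic, and append further independent rows. The added Gaussian matrix has norm $O(\sqrt n)$. The norm bound follows. ∎

## Appendix B. Analysis of the clustering algorithm

We prove Theorem 2.1. With high probability, each pool contains at least $\beta n/(2\log n)$ points of each cluster. Condition on such pools.

Call a set of indices a *node* if it is a union of clusters with the pools of the earlier levels removed. There are boundedly many nodes. We show that, with probability $1-o(1)$, the algorithm either splits a given node without cutting a cluster, or returns the true partition of its set $\mathcal T$.

Fix a node, and let $a,b$ range over its clusters. The algorithm is invariant under dilations, so assume that $\max_a\sigma_a=1$. Put
$$\nu=\max_a\operatorname{Tr}\Sigma_a^2\in[1,d],\qquad g_k=1+d^{k-1}/n,\qquad N_k=g_k+(\nu^k/n)^{1/2}.$$
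Assumption 2 gives, for $k\le K$,
$$g_k\le1+\Lambda^{-1/2}(d^k/n)^{1/2},\qquad N_k\lesssim1+(d^k/n)^{1/2}\lesssim g_{k+1}. \tag{B.1}$$
Let $D_k^a$ be the mean of $\Phi_k$ under the law of cluster $a$, with the reference data held fixed. Put $\delta_k=\max_{a,b}|D_k^a-D_k^b|$.

### B.1 Screening

**Proposition B.1.** With probability $1-o(1)$, the following holds for every test $k$ that is reached. If it fires, the split cuts no cluster. If it does not fire, then $\delta_k^2+\max_{a,b}|\kappa_k^a-\kappa_k^b|^2\prec N_k$.

*Proof.* We use induction on $k$, working on the event that the earlier tests did not fire. Until the last step, the exponents implicit in $\prec$ do not depend on $C_k$.

*Control of the reference.* For $j\ge1$, the average of $\Phi_j$ over $\mathcal R$ is zero. By Lemma A.2,
$$0=\sum_a\omega_a\sum_{l=0}^j\binom jl\operatorname{Sym}(\bar{\mathsf A}^a_{j-l}\otimes D_l^a).$$
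Here $\omega_a$ is the proportion of cluster $a$ in $\mathcal R$, and $\bar{\mathsf A}_r^a$ is the average of $\mathsf A_r$ over those points. For $r\ge1$, Lemma A.1 gives $|\bar{\mathsf A}_r^a|^2\prec d^r/n$. Induction on $j$, with $\delta_l^2\prec N_l\lesssim g_{l+1}$ for $l<k$, gives $|\sum_a\omega_aD_j^a|^2\prec d^j/n$. Hence
$$|D_j^a|^2\prec g_{j+1}\quad(j<k),\qquad|D_k^a|^2\prec\delta_k^2+d^k/n. \tag{B.2}$$

Subtract the cumulant identities of Lemma A.2 for $a$ and $b$, and telescope each product. Using (B.1), (B.2) and $d\lesssim n$, we get
$$\big|(D_k^a-D_k^b)-(\kappa_k^a-\kappa_k^b)\big|^2\prec\sum_{j=1}^{k-1}\big(1+(d^j/n)^{1/2}\big)\big(1+d^{k-j}/n\big)\lesssim g_k. \tag{B.3}$$

For $i\notin\mathcal R$, put $\xi_i=\Phi_k(x_i)-D_k^{\pi(i)}=\mathsf A_k(x_i)+\mathsf R_k(x_i)$. Given the reference data, these vectors are independent. Summing the proxies over the clusters gives common proxies $Q$ for $\xi_i$ and $Q'$ for $\mathsf R_k(x_i)$. By (B.2) and $d\lesssim n$,
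$$\|Q\|+\|Q'\|\prec g_k,\qquad\|Q'\|_F\prec\nu^{(k-1)/2}+\sqrt n\,g_k,\qquad\|Q\|_F\prec\sqrt n\,N_k. \tag{B.4}$$

*Decomposition of the kernel matrix.* Fix one cluster of the node and call it $1$. For $\mathcal S\in\{\mathcal P,\mathcal T\}$,
$$H_k[\mathcal S]=M_k+J\big(\mathcal H(\Xi\Xi^\top)+F\big)J,\qquad M_k=J\big[\langle D_k^{\pi(i)},D_k^{\pi(j)}\rangle\big]J, \tag{B.5}$$
where
$$F_{ij}=\langle D_k^{\pi(i)}-D_k^1,\xi_j\rangle+\langle\xi_i,D_k^{\pi(j)}-D_k^1\rangle-\mathbf 1_{i=j}\big(|D_k^{\pi(i)}|^2+2\langle D_k^{\pi(i)},\xi_i\rangle\big).$$
The terms involving $D_k^1$ may be inserted because $J$ annihilates them. By (B.2) and (B.4),
$$F_{ij}\prec\delta_k\sqrt{g_k}+\mathbf 1_{i=j}(\delta_k^2+ng_k). \tag{B.6}$$
Put $e_k=\delta_k\sqrt{N_k}+N_k$. Lemma A.4 gives $\|H_k[\mathcal S]-M_k\|\prec ne_k+\delta_k^2$.

*Control of the scores.* Let $\Xi$ now refer to the pilot set, and put $T=\sum_{j\in\mathcal P}w_jD_k^{\pi(j)}$. Since $w$ has zero sum, $|T|\le\sqrt n\,\delta_k$. For $i\in\mathcal T$,
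$$f_i=\langle D_k^{\pi(i)}+\xi_i,\;T+\Xi^\top w\rangle .$$
Given the reference data, $\xi_i$ is independent of the pilot data. We also have $|\Xi(D_k^a-D_k^1)|\prec\sqrt n\,e_k$ and $\|\Xi Q^{1/2}\|\prec\sqrt n\,N_k$. Therefore
$$f_i=\langle D_k^{\pi(i)},T\rangle+\langle D_k^1,\Xi^\top w\rangle+O_\prec(\sqrt n\,e_k). \tag{B.7}$$

Let $\ell$ be a sufficiently large power of $\log n$, and put $n'=n/\log n$. If $\delta_k^2\le\ell N_k$, then (B.7) gives $r\prec\sqrt n\,N_k$.

Suppose instead that $\delta_k^2>\ell N_k$. The top eigenvalue of $M_k$ is $\gtrsim n'\delta_k^2$, and the perturbation is $o(n'\delta_k^2)$. So $|T|^2=w^\top M_kw\gtrsim n'\delta_k^2$. Since
$$|T|^2=\sum\nolimits_jw_j\langle D_k^{\pi(j)}-D_k^1,T\rangle\le\sqrt{n'}\max\nolimits_a|\langle D_k^a-D_k^1,T\rangle|,$$
we obtain $r\gtrsim\sqrt{n'}\,\delta_k^2$ from (B.7). The scores of each cluster then have diameter $O_\prec(r\sqrt{N_k}/\delta_k)=o(r)$. Hence the largest gap has length at least $r/(2\bar m)$ and cuts no cluster.

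*The first test.* Here $N_1\asymp1$ and $\delta_1=\max|\mu_a-\mu_b|$. The diameter bound shows that the test fires when $\delta_1$ exceeds a large power of $\log n$. We must check that it never cuts a cluster.

Given the pool data, the scores in cluster $a$ are i.i.d. copies of an affine function $Z$ of $z_i$. If $\operatorname{Var}Z=s^2>0$, then $Z$ has Poincaré constant at most $Ls^2$. Let $U$ be a union of $\bar m$ open intervals of total length at most $s/2$. The function $g(y)=\int_0^y\mathbf 1_{t\notin U}\,dt$ satisfies $|g(y)-y|\le s/2$. Therefore
$$s^2/4\le\operatorname{Var}g(Z)\le Ls^2\,\mathbb P\{Z\notin U\}.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability no such $U$ covers these scores. If the test fires, it follows that $s\le2r/(\log n)^{C_1}$. The scores of the cluster have diameter $O_\prec(s)$, which is $o(r)$ for large $C_1$. So no cluster is cut.

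If the first test does not fire, then $\delta_1\prec1$. The law of large numbers along a top eigenvector, together with Lemma A.4, gives $1\lesssim\hat\sigma^2\prec1$. A term of $\hat\nu$ has mean
$$\tfrac14\operatorname{Tr}\big[(\Sigma_a+\Sigma_b+uu^\top)(\Sigma_{a'}+\Sigma_{b'}+u'u'^\top)\big],\qquad|u|,|u'|\le\delta_1, \tag{B.8}$$
and $L^2$ norm $O_\prec(\nu)$. Terms with disjoint indices are independent, so $\operatorname{Var}\hat\nu\prec\nu^2/n$. Thus, with probability $1-o(1)$, we have $\hat\nu=\mathbb E\hat\nu+o(\nu)$ and $\nu\lesssim\hat\nu\prec\nu$.

*The later tests.* For $k\ge2$, the bracket in Step 2 is therefore $\gtrsim N_k$ and $\prec N_k$. Choose $C_k$ so large that the test cannot fire when $\delta_k^2\le\ell N_k$. Then any split respects the clusters. If the test does not fire, either case above gives $\delta_k^2\prec N_k$. The cumulant bound follows from (B.3). ∎

### B.2 Nodes that pass the screening

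Assume now that no test fires.

*The criterion in Step 3.* Suppose that the node has at least two clusters. Take a pair with $\sigma_{ab}=1$. Since $I_{ab}\ge\log n$, Proposition B.1 gives, for some $k$,
$$\frac{d^k}n+\Lambda\lesssim|\kappa_k^a-\kappa_k^b|^4\prec N_k^2\lesssim1+\frac{d^k}n\Big(\frac1\Lambda+\frac\nu d\Big).$$
For large $C_0$, the first two terms on the right are absorbed by the left side. Hence $d^k/n+\Lambda\prec(d^k/n)(\nu/d)$. This forces $d\prec\nu$ and $k\in\mathcal O_*$. For large $C_*$, Step 3 therefore does not return early.

It remains to analyze a node, possibly with one cluster, at which Step 3 forms $Y$. At such a node, $d\prec\nu$ and $d\ge n^{1/K}$. Proposition B.1 gives
$$\|\Sigma_a-\Sigma_b\|_F^2\prec1+d/\sqrt n,$$
which is $o(\nu)$. Together with (B.8), this yields
$$\operatorname{Tr}\Sigma_a\Sigma_b=(1+o(1))\nu,\qquad\hat\nu=(1+o(1))\nu,\qquad\nu\le(1+o(1))\,d\sigma_a^4. \tag{B.9}$$
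In particular, Proposition A.5 applies. Write $Y=M+E$, where $M=[M_k/(k!\hat\nu^k)^{1/2}]_{k\in\mathcal O_*}$. The rows of $M$ take one value $c_a$ on each cluster, and $\Pi_*c_a=c_a$.

*Control of the noise.* For $k\in\mathcal O_*$, we have
$$g_k\lesssim\Lambda^{-1/4}(d^k/n)^{1/2},\qquad\delta_k^2\prec(d^k/n)^{1/2}.$$
So (B.4) gives $\operatorname{Tr}QQ'\le\|Q\|_F\|Q'\|_F\prec\Lambda^{-1/4}d^k$. Consider
$$F'=\mathcal H(\Xi\Xi^\top)-(k!\nu^k)^{1/2}W_k+F.$$
Apply Lemma A.4 to the terms containing $\mathsf R_k$, and (B.6) to $F$. For each normalized cluster indicator $u$, we obtain
$$n^{-1/2}\|F'\|+\max\nolimits_i|(F'u)_i|\prec\Lambda^{-1/8}d^{k/2},$$
which is $o(\nu^{k/2})$. In (B.5), the right factor $J$ commutes with the projector onto the cluster indicators. The left factor changes each row of a matrix $X$ by at most $\|X\|/\sqrt{|\mathcal T|}$. Proposition A.5 therefore gives
$$\|E\|\lesssim\sqrt n,\qquad\|E\Pi_*\|_{2,\infty}^2\le2(1+\varepsilon/4)\log n. \tag{B.10}$$

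*Control of the signal.* Consider the difference between a row of $M_k$ in cluster $a$ and a row in cluster $b$. Its values $y_a,y_b$ on the columns of these two clusters satisfy $y_a-y_b=|D_k^a-D_k^b|^2$. The set $\mathcal T$ retains a fraction $1-o(1)$ of each cluster. By Cauchy–Schwarz, the squared norm of the difference is at least
$$(1-o(1))\,\frac{|D_k^a-D_k^b|^4}{1/n_a+1/n_b}.$$
By (B.3), replacing $D_k$ by $\kappa_k$ changes the numerator by $O_\prec(\Lambda^{-1/8}d^k/n)=o(\nu^k/n)$.

For $k\notin\mathcal O_*$, we have $|\kappa_k^a-\kappa_k^b|^4\prec\sqrt\Lambda$. Also $\sigma_{ab}^{-1}\prec1$ by (B.9). These orders thus contribute $o(1)$ to (2.1). Summing over $\mathcal O_*$ and using (B.9), we get
$$|c_a-c_b|^2\ge(8-o(1))I_{ab}-o(1)\ge8(1+\varepsilon/2)\log n\qquad(a\ne b). \tag{B.11}$$

*Initialization.* Since $M$ has rank at most $\bar m$,
$$\|\hat Y-M\|_F^2\le8\bar m\|E\|^2\lesssim n .$$
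So all but $O(n/\sqrt{\log n})$ rows of $\hat Y$ lie within $r_0$ of their center $c_a$. These rows are dense, and every dense row lies within $3r_0$ of some $c_a$. By (B.11), Step 3 selects exactly one $\hat c_a$ per cluster, with $|\hat c_a-c_a|\le3r_0$. It mislabels $o(n)$ points.

*Refinement.* Suppose that $t=o(n)$ labels are wrong. Comparing normalized indicators gives $\|\Pi-\Pi_*\|_F^2\lesssim t/n$. A point $i$ in cluster $a$ is relabeled correctly whenever
$$2|\Pi E_i|+6r_0<(1-\|\Pi-\Pi_*\|)\min_{b\ne a}|c_a-c_b| .$$
By (B.10) and (B.11), an error requires $|(\Pi-\Pi_*)E_i|^2\gtrsim\log n$. The new number of errors is thus at most a constant times
$$\frac{\|E\|^2\,\|\Pi-\Pi_*\|_F^2}{\log n}\lesssim\frac t{\log n}.$$
Hence Step 4 ends with no errors.

*Conclusion.* Each split reduces the number of clusters in a node, so $\bar m$ levels suffice. Each run returns the true partition of a set containing every index outside its own pools. The two sets cover all indices and overlap in every cluster. Merging the runs proves Theorem 2.1. ∎

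## Appendix C. Proof of the lower bound

We prove Theorem 2.2 by placing a prior on the clusters and showing that the Bayes estimator fails.

### C.1 Construction of the prior

Increasing $s$ only shrinks $\mathcal M(s)$. Let $k_0\ge2$ be the smallest integer with $p^{k_0}\ge n\Lambda$, and add it to $\mathcal O$. Raise each $s_k$ to at least $1$, which adds $o(1)$ to $I(s)$. Then raise $s_{k_0}$ until $I(s)=(1-\varepsilon/2)\log n$. The condition $s_{k_0}^2\le p/\Lambda$ persists, because $p^{k_0-1}<n\Lambda$ and $p\ge n^{1/K}$. Put
$$\tau_k^2=\frac{(1+\varepsilon/8)s_k^2}{2p^k},\qquad v=\sum_{k\in\mathcal O}\frac{\tau_k^4p^k}{k!},\qquad V=\frac{2nv}m .$$
Then
$$\log n\lesssim V=8(1+\varepsilon/8)^2I(s)\le8(1-\varepsilon/4)\log n. \tag{C.1}$$

Let $\mathrm{He}_k$ be the Appell tensors of $N(0,\mathrm{Id})$. Fix a smooth function $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Set
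$$h_k(x)=\chi(|x|/\sqrt p)\,\mathrm{He}_k(x)/\sqrt{k!}.$$
For symmetric tensors $T=(T_k)_{k\in\mathcal O}$, let $P_T$ have density $\exp(\langle T,h(x)\rangle-\psi(T))$ with respect to $N(0,\mathrm{Id})$. Under the prior, the $T_k$ are independent centered Gaussian symmetric tensors with covariance $\tau_k^2\mathrm{Id}$. Draw independent copies $T^1,\dots,T^m$ and i.i.d. uniform labels. Then draw $x_i\sim P_{T^{\pi(i)}}$.

### C.2 Properties of the random clusters

Put $\eta=\Lambda^{-1/4}$. We apply Lemma A.2 to $P_T$ with $\Phi_k=\mathrm{He}_k$, and write $Q=\Sigma^{\otimes k}+Q'$.

**Lemma C.1.** With probability $1-o(1)$, the model belongs to $\mathcal M(s)$, we have $\psi(T^1)-\psi(T^2)=o(1)$, and every cluster satisfies, for $k\le K$,
$$|D_k|^2\lesssim\eta p^{k/2},\qquad\|Q\|\lesssim p^{(k-1)/2},\qquad\|Q\|_F\lesssim p^{k/2},\qquad\|Q'\|_F\lesssim\eta p^{k/2}. \tag{C.2}$$

*Proof. Control of the Hessian.* For unit $u$ and fixed $r$, we have $|\partial_u^rh_k|\lesssim p^{(k-r)/2}$. So $\langle T,\partial_u^2h(x)\rangle$ is Gaussian with variance $O(1/(p\Lambda))$. A net of $e^{O(p\log p)}$ pairs $(x,u)$ shows that the event
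$$\mathcal G=\Big\{\sup\nolimits_x\|\nabla^2\langle T,h(x)\rangle\|\le\eta\Big\}$$
has probability at least $1-e^{-p}$.

On $\mathcal G$, the Brascamp–Lieb and Cramér–Rao inequalities show that $P_T$ has Poincaré constant at most $(1-\eta)^{-1}$ and that $\|\Sigma-\mathrm{Id}\|\lesssim\eta$. Thus Appendix A applies with $L=2$ and $d=p$. Integration by parts gives $\mu=\mathbb E_T\nabla\langle T,h\rangle$, so $|\mu|\le3\eta\sqrt p$. Gaussian concentration for strongly log-concave laws then gives $P_T\{|x|>2\sqrt p\}\le e^{-cp}$.

Consequently, on $\mathcal G$, removing the cutoff causes superpolynomially small errors in all polynomial moments used below. Off $\mathcal G$, fixed moments of $x$ and $h$ are $p^{O(1)}$, uniformly in $T$. We omit both kinds of negligible terms.

*Control of the mean.* Put $\zeta=|\mu|^2+\eta\sqrt p$. On $\mathcal G$, the $j$-th cumulants of $P_T$ and $N(0,\mathrm{Id})$ have squared distance $O(\zeta^j)$. For $j\ge3$ this follows from Lemma A.3. Lemma A.2 gives $|D_j|^2\lesssim\zeta^j$ and $\|Q\|\lesssim\zeta^{k-1}$.

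The derivative of $\mu$ in $T_k$ is $\operatorname{Cov}_T(x,h_k)$. Since $\zeta\lesssim p$ and $k\ge2$,
$$\sum\nolimits_k\tau_k^2\|\operatorname{Cov}_T(x,h_k)\|_F^2\lesssim\sum\nolimits_k\tau_k^2\,p\,\zeta^{k-1}\lesssim\zeta/\Lambda .$$
The prior mean of $\mu$ is zero by symmetry. Apply (A.1) to the Gaussian prior. For each fixed $q$,
$$\||\mu|\|_q^2\lesssim\Lambda^{-1}\big(\||\mu|\|_q^2+\eta\sqrt p\big),$$
and hence $\||\mu|\|_q^2\lesssim\eta\sqrt p/\Lambda$. So $\zeta\le2\eta\sqrt p$ with probability $1-o(1)$, and Lemma A.2 gives (C.2). The Gaussian Poincaré inequality also gives
$$\operatorname{Var}\psi(T)\le\sum\nolimits_k\tau_k^2\,\mathbb E|\mathbb E_Th_k|^2\lesssim\sum\nolimits_k\tau_k^2p^{k/2}\lesssim\sqrt v=o(1).$$

*Control of the separation.* Fix $k\in\mathcal O$ and put $F(T)=\kappa_k(P_T)/\sqrt{k!}$. Differentiating the cumulant generating function shows that its derivative in $T_k$ is
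$$\mathcal J=\mathbb E_T[\mathsf A_kh_k^\top]/\sqrt{k!}.$$
On $\mathcal G$, Lemma A.3 gives $|F|^2\lesssim p$ and $\|\mathcal J\|_F^2\lesssim p^k$. Under (C.2), we have $\mathbb E_T|\mathsf R_k|^2\lesssim\operatorname{Tr}Q'\lesssim\eta p^k$. Then (A.2) gives
$$\operatorname{Tr}\mathcal J=\big(\operatorname{Tr}\Gamma_{kk}+\mathbb E_T\langle\mathsf A_k,\mathsf R_k\rangle\big)/k!=(1+o(1))\,p^k/k! .$$
Two Gaussian integrations by parts yield
$$\mathbb E\big(\langle T_k,F\rangle-\tau_k^2\operatorname{Tr}\mathcal J\big)^2\le\tau_k^2\,\mathbb E|F|^2+\tau_k^4\,\mathbb E\|\mathcal J\|_F^2=o(\tau_k^4p^{2k}).$$
For $a\ne b$, independence gives the same bound for $\mathbb E\langle T_k^a,F(T^b)\rangle^2$. Therefore both
$$\langle T_k^a-T_k^b,\,F(T^a)-F(T^b)\rangle\qquad\text{and}\qquad|T_k^a-T_k^b|^2$$
equal $(2+o(1))\tau_k^2p^k/k!$ in probability. By Cauchy–Schwarz,
$$|\kappa_k^a-\kappa_k^b|^2\ge(2-o(1))\tau_k^2p^k\ge s_k^2.$$
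Finally, the labels are balanced with probability $1-o(1)$. ∎

### C.3 The posterior odds

Define $t_i=(\tau_k^2h_k(x_i))_{k\in\mathcal O}$. Give the estimator the additional information
$$G^a=T^a-\sum\nolimits_{i\in\mathcal C_a}t_i,\qquad a=1,\dots,m.$$
For fixed data and labels, the map $T\mapsto G$ is a translation. So the posterior weight of a labeling is the joint density evaluated at $T^a=G^a+\sum_{i\in\mathcal C_a}t_i$.

Move one index $i$ from cluster $1$ to cluster $2$. This replaces $(T^1,T^2)$ by $(T^1-t_i,T^2+t_i)$. The log prior density changes by
$$\langle T^1-T^2-t_i,\,h(x_i)\rangle .$$
The log likelihood of $x_i$ changes by the negative of this quantity, plus $\psi(T^1)-\psi(T^2+t_i)$. This cancellation is the reason for the choice of $t_i$.

Let $\mathbb E_b$ denote expectation over a fresh $y\sim P_{T^b}$, and put $Z_i^b(y)=\langle t_i,h(y)-\mathbb E_bh\rangle$. The log posterior odds of the modified labeling against the true one are
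$$\begin{aligned}\mathcal L_i={}&\psi(T^1)-\psi(T^2+t_i)+\sum_{j\in\mathcal C_2}\big[Z_i^2(x_j)-\log\mathbb E_2e^{Z_i^2}\big]\\&-\sum_{j\in\mathcal C_1\setminus\{i\}}\big[Z_i^1(x_j)+\log\mathbb E_1e^{-Z_i^1}\big].\end{aligned} \tag{C.3}$$
From now on, condition on parameters in $\mathcal G$ and labels that satisfy Lemma C.1.

**Lemma C.2.** With probability $1-o(1)$, uniformly over distinct $i,i'\in\mathcal C_1$ and $b\in\{1,2\}$,
$$\mathbb E_b(Z_i^b)^2=(1+o(1))v,\qquad\mathbb E_bZ_i^bZ_{i'}^b=o(v),\qquad\log\mathbb E_be^{\pm Z_i^b}=(1+o(1))\,v/2 .$$
Moreover, $\langle t_i,\mathbb E_2h\rangle=o(1)$, and $\|Z_i^b(y)\|_q\prec\sqrt v$ for $q\le\log^2n$.

*Proof. Second moments.* The main part of $Z_i^b(y)$ is
$$\sum\nolimits_k\frac{\tau_k^2}{k!}\langle\mathsf A_k(x_i),\mathsf A_k(y)\rangle .$$
By (A.4), its variance is $(1+o(1))v$. For $i\ne i'$, independence and Lemma A.1 give $\langle\mathsf A_k(x_i),\Gamma^b_{kl}\mathsf A_l(x_{i'})\rangle\prec p^{l/2}$. So the main parts have covariance $o(v)$.

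The remaining terms are $\tau_k^2/k!$ times
$$\langle D_k^1+\mathsf R_k(x_i),\,\mathsf A_k(y)+\mathsf R_k(y)\rangle+\langle\mathsf A_k(x_i),\mathsf R_k(y)\rangle .$$
Sum the proxies of the two clusters. By (C.2), the variance of this expression in $y$ is
$$O_\prec\big(\|Q\||D_k^1|^2+\|Q\|_F\|Q'\|_F\big)=O_\prec(\eta p^k).$$
This proves the first two claims. The same estimates give $|Q^{1/2}\mathrm{He}_k(x_i)|^2\prec p^k$, which proves the $L^q$ bound. They also give $\langle\mathrm{He}_k(x_i),D_k^2\rangle\prec p^{k/2}$, so $\langle t_i,\mathbb E_2h\rangle\prec\sqrt v$.

*Exponential moments.* Write $Z=Z_i^b$. Up to the cutoff, $Z$ is a sum of boundedly many terms $\langle U,\mathsf A_r(y)\rangle$. The explicit form of $Q$ and the bound $\Sigma\succeq\mathrm{Id}/2$ give $|U|^2\prec v$. Hence $\mathbb E_b|\nabla Z|^2\prec v$ by Lemma A.1. Everywhere,
$$\|\nabla^2Z\|\lesssim\sum\nolimits_k\tau_k^2p^{k-1}\lesssim1/\Lambda .$$
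For $|\lambda|\le2$, the law tilted by $e^{\lambda Z}$ therefore has Poincaré constant at most $2$. Let $\varphi(\lambda)$ be the mean of $|\nabla Z|^2$ under this law. Then
$$|\varphi'(\lambda)|=|\operatorname{Cov}_\lambda(|\nabla Z|^2,Z)|\lesssim\varphi(\lambda)/\Lambda ,$$
so $\varphi(\lambda)\lesssim\varphi(0)=o(1)$. Since $(\log\mathbb E_be^{\lambda Z})''=\operatorname{Var}_\lambda Z\le2\varphi(\lambda)$, we get $\mathbb E_be^{\pm2Z}\lesssim1$.

On $\{|Z|\le n^{-1/3}\}$, expand $e^{\pm Z}$ to second order. The complement has superpolynomially small probability, so it is negligible by Cauchy–Schwarz. This proves the third claim. ∎

### C.4 Conclusion

Let $\mathcal S$ consist of the first $n_0=\lceil n^{1-\varepsilon/8}\rceil$ indices of $\mathcal C_1$. For $i\in\mathcal S$, conditioning on $x_i$ gives
$$\sum\nolimits_{j\in\mathcal S\setminus\{i\}}Z_i^1(x_j)\prec\sqrt{n_0v},$$
which is $o(1)$. By (C.3) and Lemmas C.1 and C.2, uniformly over $i\in\mathcal S$,
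$$\mathcal L_i=S_i-(1+o(1))\frac V2,\qquad S_i=\sum_{j\in\mathcal C_2}Z_i^2(x_j)-\sum_{j\in\mathcal C_1\setminus\mathcal S}Z_i^1(x_j).$$
Given $(x_i)_{i\in\mathcal S}$, the vector $(S_i)$ is a sum of independent centered vectors. Its coordinates have variances $(1+o(1))V$ and covariances $o(V)$.

We use the following case of [9, Proposition 2.1]. Let $X_1,\dots,X_N$ be independent centered vectors of dimension at most $N$, with $\mathbb E\max_iX_{ji}^4\le(\log N)^C$. Suppose that each coordinate of $N^{-1/2}\sum_jX_j$ has variance at least $1/2$. Then its law differs by $o(1)$, uniformly on rectangles, from the centered Gaussian law with the same covariance.

After rescaling, the moment condition follows from Lemma C.2 with $q=\log n$. For the Gaussian vector, the Sudakov–Fernique inequality and Gaussian concentration bound the maximum from below. Hence, with probability $1-o(1)$,
$$\max_{i\in\mathcal S}S_i\ge(1-o(1))\sqrt{2V\log n_0}\ge(1-o(1))\,\frac V2\sqrt{\frac{1-\varepsilon/8}{1-\varepsilon/4}},$$
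where the last step uses (C.1). So $\mathcal L_i>0$ for some $i$, and the true labeling is not a posterior mode.

A posterior mode maximizes the probability of finding the labeling. Every estimator therefore finds it with probability $o(1)$. An estimator of the partition can be turned into one of the labeling at the cost of a factor $m!$, so it too succeeds with probability $o(1)$. The prior gives mass $1-o(1)$ to $\mathcal M(s)$, and Theorem 2.2 follows. ∎
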